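\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\TVD}{\mathrm{TVD}}
\newcommand{\MTVD}{\mathrm{MTVD}}

\begin{document}
\title{Minimax risk of robust estimators of the generalized log-gamma distribution with censored observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust and fully efficient estimators are available for the three parameters of a generalized log-gamma (GLG) distribution under right censoring. We determine how accurate any estimator can be uniformly over this family. We consider $n$ independently censored observations without covariates, a fraction $\eps\le1/2$ of gross errors, and the $L_1$ error of the fitted density. Without censoring, the minimax risk has order $\nu=\eps+n^{-1/2}$. If a censoring probability up to a fixed $1-p\in(0,1)$ is allowed, it is asymptotic to $\kappa\log(1/p)/\log(1/\nu)$ as $\nu\to0$, where $\kappa=0.4915\ldots$. The loss is due to large positive values of the shape parameter. More generally, we find the order of the risk for every distribution of follow-up, and attain it with one estimator that needs only a positive lower bound on the uncensored fraction. We also show that, under censoring at a fixed quantile, the breakdown point of every Fisher consistent shape estimator decreases exponentially in the square of a positive shape. The lower bounds on the risk and the breakdown bound extend to accelerated failure time regression.
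\end{abstract}

\section{Introduction}
The generalized log-gamma (GLG) family of Prentice (1974) and Lawless (1980) contains the normal, log-Weibull and log-gamma models. It is often fitted to censored lifetimes so that the data, and not the analyst, choose the shape of the distribution.

Agostinelli, Locatelli, Marazzi and Yohai (2015), hereafter ALMY, proposed a trimmed quantile $\tau$ estimator and a one-step truncated maximum likelihood (1TML) estimator for this model. They obtained $n^{1/2}$-consistency of the first on a compact parameter set, and full efficiency of the second. They assessed robustness by simulating the mean $L_1$ distance between the fitted and the true density, and left the breakdown point open.

Other robust procedures for censored parametric models include the minimum Hellinger distance estimator of Yang (1991), the bounded influence estimators of Del\'eamont and Ronchetti (2022), and the Bayesian generalized gamma procedure of Hamura et al.\ (2025). Their guarantees are local, or concern outliers that tend to infinity. Rubio et al.\ (2023) give diagnostics for flexible survival models that are nearly unidentifiable under censoring. We know of no earlier determination of the risk over the whole censored GLG family, even without outliers.

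In this paper we determine that risk, for the criterion of ALMY and in the absence of covariates. With three parameters and a fraction $\eps$ of outliers, one expects the order $\eps+n^{-1/2}$. We show that this is correct if there is no censoring, or if the shape is bounded above and the uncensored fraction is bounded away from zero. With unrestricted shape, any fixed positive censoring fraction can make the risk logarithmic, and we obtain the exact constant. Between these extremes, the order is given by a formula in the moments of the follow-up distribution.

The lower bounds use the two-point method of Le Cam (1973) and the overlap of contamination neighborhoods (Huber, 1964; He and Simpson, 1993; Chen et al., 2018). The initial estimator is a minimum distance estimator in the spirit of Donoho and Liu (1988), and the final one scans a sequence of scales as in Lepski (1990). Our contribution is the description of the least favorable GLG pairs and the matching upper bounds.

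Section \ref{SecRisk} defines the minimax risk and describes its behavior. Section \ref{SecEst} constructs the estimators. Section \ref{SecBP} bounds the breakdown point, Section \ref{SecReg} treats regression, and Section \ref{SecConc} concludes. The theorems are stated formally and proved in the Appendix.

\section{The minimax risk for censored observations without covariates}
\label{SecRisk}

\subsection{The GLG distribution and its limits}
Let $\theta=(\mu,\sigma,\lambda)\in\mathbb R\times(0,\infty)\times\mathbb R$. A GLG variable is $y=\mu+\sigma u$, where $u$ has density proportional to $e^{-w(\lambda,u)}$ and
\[
w(\lambda,u)=\frac{e^{\lambda u}-1-\lambda u}{\lambda^2},\qquad w(0,u)=\frac{u^2}{2}.
\]
We write $f_\theta$, $F_\theta$ and $S_\theta$ for the density, cdf and survival function of $y$.

For $\lambda\ne0$ we also use the coordinates $(a,s,k)$, where $k=\lambda^{-2}$, $s=\sigma|\lambda|$ and $a=\mu+\sigma\lambda(\log\Gamma(1+k)-k\log k)$. Since $ke^{\lambda u}$ has the Gamma$(k)$ distribution,
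\begin{equation}\label{coord}
y=a+\mathrm{sign}(\lambda)\,s\log T,
\end{equation}
where $T>0$ has density
\[
g_k(t)=e^{-x_k(t)},\qquad x_k(t)=\big(\Gamma(1+k)\,t\big)^{1/k}.
\]
The cdf of $T$ is denoted by $G_k$. As $k\to0$, $g_k$ tends to the uniform density $g_0$ on $(0,1)$. This gives the known power law limits for $e^y$ (see, e.g., Crooks, 2010), which we label $\lambda=\pm\infty$.

The $L_1$ distance between $g_k$ and $g_0$ has order $k$. On $(0,p]$ with $p<1$, however, the two densities differ by at most $p^{1/k}$. For $\lambda>0$, right censoring can therefore hide almost all the information on $k$.

\subsection{Follow-up and contamination}
The censoring time $c\in(-\infty,\infty]$ is independent of $y$ and has an unknown distribution $D$. Let $P_{\theta,D}$ be the distribution of $(y^*,\delta)$, where $y^*=\min(y,c)$ and $\delta=I(y\le c)$. We assume the following.

\medskip\noindent\textbf{A1.} The observations $(y_i^*,\delta_i)$, $1\le i\le n$, are i.i.d.\ with distribution $(1-\eps)P_{\theta_0,D}+\eps H$, where $0\le\eps\le1/2$ and $H$ is an arbitrary distribution on $\mathbb R\times\{0,1\}$.
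\medskip

Let $\|\cdot\|$ be the $L_1$ norm. Following ALMY, we put $\TVD(\hat\theta)=\|f_{\hat\theta}-f_{\theta_0}\|$ and $\MTVD(\hat\theta)=E\,\TVD(\hat\theta)$. The \emph{minimax risk} over a class $\cC$ of pairs $(\theta_0,D)$ is
\[
R(\cC)=\inf_{\hat\theta}\ \sup_{(\theta_0,D)\in\cC,\;H}\MTVD(\hat\theta).
\]

We call $F_{\theta_0}(c)$ the \emph{follow-up}. It is the quantile level up to which a subject can be observed, and its mean is the probability that $\delta=1$. We consider two classes:
\begin{itemize}
\item $\cC_p$ consists of the pairs with $E\,F_{\theta_0}(c)\ge p$;
\item for a random variable $U\in(0,1]$, $\cC(U)$ consists of the pairs for which $F_{\theta_0}(c)$ is stochastically at least as large as $U$.
\end{itemize}

\subsection{The size of the minimax risk}
Let $M(r)=E\,U^r$ and
\begin{equation}\label{rho}
\rho=\rho(n,\eps,U)=\sup_{r\ge1}\ \min\left\{\frac1r,\ \frac{\eps}{M(r)}+\frac1{\sqrt{n\,r\,M(r)}}\right\}.
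\end{equation}
Theorem \ref{ThRate} of the Appendix shows that, for all $n$, all $\eps\le1/2$ and all $U$ with $EU\ge p>0$,
\[
R(\cC(U))\asymp\rho,
\]
with constants depending only on $p$. Put $\nu=\eps+n^{-1/2}$. Three cases of (\ref{rho}) are shown in Table \ref{TabRate}. In the second, $P(c\ge y)\ge S_{\theta_0}(y)^b$, with equality in the model of Koziol and Green (1976). There, any $b>0$ makes the bias nonlinear in $\eps$, and the rate $n^{-1/2}$ is lost once the censoring fraction $1-p$ exceeds one half.

\begin{table}[ht]
\caption{Order of the minimax risk as $\nu\to0$. Here $p=EU$, so that $p=1/(1+b)$ in the second row.}
\label{TabRate}
\begin{center}
\begin{tabular}{llll}
\hline
Censoring & Follow-up & $M(r)$ & Order of $R(\cC(U))$\\ \hline
None & $U=1$ & $1$ & $\eps+n^{-1/2}$\\
Proportional & $P(U\ge u)=(1-u)^b$ & $\asymp r^{-b}$ & $\eps^{p}+n^{-\min(p,1/2)}$\\
Type I & $U=p<1$ & $p^r$ & $1/\log(1/\nu)$\\ \hline
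\end{tabular}
\end{center}
\end{table}

For a given censoring fraction, Type I censoring is asymptotically the worst case. Let
\begin{equation}\label{ell}
\ell=\frac{\log(1/p)}{\log(1/\nu)},\qquad
\kappa=\int_{e^{-\gamma}}^\infty\frac{e^{-x}}x\,dx=0.4915\ldots,
\end{equation}
where $\gamma$ is Euler's constant. Theorem \ref{ThConst} shows that, for fixed $0<p<1$,
\[
R(\cC_p)=(\kappa+o(1))\,\ell\qquad\text{as }\nu\to0 .
\]

\section{The estimators}
\label{SecEst}

\subsection{The initial estimator}
Let $Y_n(y)=n^{-1}\#\{i:y_i^*\ge y\}$. The Nelson--Aalen estimator and the associated cdf are
\[
\hat\Lambda(y)=\sum_{i:\,y_i^*\le y}\frac{\delta_i}{nY_n(y_i^*)},\qquad \hat F=1-e^{-\hat\Lambda}.
\]
For $0<q<1$ define
\[
d_q(F,F')=\sup_y\big|\min(F(y),q)-\min(F'(y),q)\big|,
\]
and write $d_q(\theta,\theta')$ for $d_q(F_\theta,F_{\theta'})$. The \emph{initial estimator} $\tilde\theta$ is a measurable choice of $\theta$ that minimizes $d_q(\hat F,F_\theta)$ to within $1/n$. If $q<p$, Lemmas \ref{LemInv} and \ref{LemNA} give $\MTVD(\tilde\theta)=O(\nu)$ uniformly on any part of $\cC_p$ where $\lambda_0$ is bounded above. Thus only large positive shapes need further work.

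\subsection{The final estimator}
\label{SecFinal}
Take $q=p/2$, and let $L=L(p)$ be the constant of Lemma \ref{LemInv}(b) for $t=q/2$ and $k_1=1/4$. If $\tilde\lambda\le L$, the \emph{final estimator} is $\hat\theta=\tilde\theta$. Otherwise we keep $\tilde a$ and $\tilde s$, put $y(t)=\tilde a+\tilde s\log t$, and estimate $k$ again as follows. We identify a cdf with the measure it defines.
\begin{enumerate}
\item For each $h\in\{1/4,1/8,\ldots\}$ with $h\ge1/n$, let $t_h$ be the largest maximizer of $t^{12/h}Y_n(y(t))$ over $0<t\le e^{-h}$. Let $J_h=(e^{-h}t_h,t_h]$.
\item Call $k\in(h/2,h]$ \emph{accepted} if $G_k(J_h)\ge\hat F(y(J_h))$.
\item Let $\hat k$ be the supremum of the accepted values, or $1/n$ if there are none. Then $\hat\theta$ has positive shape and coordinates $(\tilde a,\tilde s,\hat k)$.
\end{enumerate}
The first step balances the sensitivity of $g_k(t)$ to $k$, which is greatest near $t=1$, against the number of subjects still at risk. The estimator uses neither $\eps$ nor $U$, and it attains the order (\ref{rho}).

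\subsection{An efficient estimator with nearly minimax risk}
\label{SecEff}
To approach the constant $\kappa$ we use the value of $\eps$. Fix $0<\alpha<1/2$ and compute $\tilde\theta$ with $p^{1+\alpha}<q<p$. If $\tilde\lambda>0$ and $\tilde k\le(1+3\alpha)\ell$, let $\theta^\dagger$ have positive shape and coordinates $(\tilde a,\tilde s,\ell/2)$. Otherwise let $\theta^\dagger=\tilde\theta$. Given any other estimator $\theta^e$, define
\[
\theta^\ddagger=\begin{cases}\theta^e&\text{if }\|f_{\theta^e}-f_{\theta^\dagger}\|\le n^{-1/4},\\ \theta^\dagger&\text{otherwise.}\end{cases}
\]
By Theorem \ref{ThConst}, as $\nu\to0$ the maximum risk of $\theta^\ddagger$ on $\cC_p$ is asymptotically at most $1+6\alpha$ times the minimax risk. Moreover, $\theta^\ddagger$ inherits the limit distribution of $\theta^e$ at every fixed uncontaminated model in $\cC_p$ where $\theta^e$ is $n^{1/2}$-consistent. For example, $\theta^e$ may be the 1TML estimator, whose full efficiency is then retained.

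\section{The breakdown point under Type I censoring}
\label{SecBP}
Suppose that $\lambda_0\ge1$ and that $c$ is fixed at the $p$-quantile of $F_{\theta_0}$. Put $d=G_{k_0}^{-1}(p)-p$, where $k_0=\lambda_0^{-2}$. Theorem \ref{ThBP} shows that any contamination fraction above $d/(1+d)$ can turn the distribution of the observations \emph{exactly} into a censored GLG distribution with arbitrarily large shape. No Fisher consistent estimator of $\lambda$ can have a higher breakdown point. The bound is asymptotic to $e^{-\gamma}p^{1+\lambda_0^2}/\lambda_0^2$ as $\lambda_0\to\infty$.

Table \ref{TabBP} shows that the bound is already small at moderate shapes. It is computed from the series $G_k(t)=t\sum_{j\ge0}(-x_k(t))^j/(j!\,(1+j/k))$.

\begin{table}[ht]
\caption{Upper bounds (rounded up) for the breakdown point of a Fisher consistent shape estimator under Type I censoring.}
\label{TabBP}
\begin{center}
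\begin{tabular}{lccc}
\hline
Censoring fraction & $\lambda_0=2$ & $\lambda_0=3$ & $\lambda_0=4$\\ \hline
15\% & 7.8\% & 1.4\% & 0.23\%\\
25\% & 3.7\% & 0.36\% & 0.027\%\\ \hline
\end{tabular}
\end{center}
\end{table}

The shape $\lambda_0=2$ and both censoring fractions occur in the simulations of ALMY. Their empirical breakdown point of about 20\% was obtained with $\lambda_0=1$ and random censoring, so the table does not contradict it. The table shows that no such value can hold throughout the model.

\section{The regression case}
\label{SecReg}
Consider the model $y=\mu+\beta^\top x+\sigma u$, with $u$ independent of $(x,c)$ and with TVD averaged over $x$, as in ALMY. Fix any $\beta$ and any distribution of $x$. In each pair of models used in the Appendix, draw $x$ independently and add $\beta^\top x$ to both $y$ and $c$. This preserves the distances between the two observable distributions, the contamination relations between them, the follow-up, and the TVD between the two models. Hence the lower bounds of Theorems \ref{ThRate} and \ref{ThConst}, and the example of Theorem \ref{ThBP}, hold in regression even when $\beta$ is known. For $\beta=0$ the censoring time is also independent of $x$. We do not prove matching upper bounds for unknown slopes.

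\section{Concluding remarks}
\label{SecConc}
The rate $n^{-1/2}$ that ALMY obtain on compact parameter sets cannot be made uniform over the censored GLG model by any estimator. Nor can the bias be made uniformly proportional to $\eps$. When the uncensored fraction is bounded away from zero, the only obstruction is the limit $\lambda\to+\infty$. Its cost depends on the follow-up distribution and not only on the censoring fraction: with 15\% censoring, the bias has order $\eps^{0.85}$ in the proportional case and $1/\log(1/\eps)$ in the Type I case. The estimators of Section \ref{SecEst} were designed to show that the bounds are sharp, and we have not tuned them for small samples.

\appendix
\section{Appendix}
Subsection \ref{AppRate} determines the order of the minimax risk, Subsection \ref{AppConst} the exact constant, and Subsection \ref{AppBP} the breakdown bound. The letter $C$ denotes a positive constant that may change between occurrences. It may depend on the fixed tuning quantities, such as $p$, $q$ and $\alpha$, but not on $n$, $\eps$, $U$, $\theta_0$, $D$ or $H$. For two parameters $\theta,\theta'$ whose shapes have the same sign, we put
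\[
\eta=\eta(\theta,\theta')=|a'-a|/s+|s'/s-1|.
\]

\subsection{The order of the minimax risk}
\label{AppRate}

\begin{theorem}\label{ThRate}
Assume A1, let $0<p\le1$, and let $\hat\theta$ be the estimator of Section \ref{SecFinal}. There are an absolute constant $C_0$ and a constant $C(p)$ such that, for all $n$, all $\eps\le1/2$ and all $U$ with $EU\ge p$,
\[
\rho/C_0\le R(\cC(U))\le\sup_{\cC(U),\,H}\MTVD(\hat\theta)\le C(p)\,\rho .
\]
\end{theorem}

The proof uses four lemmas. Let $B_k(t)=-\partial G_k(t)/\partial k$.

\begin{lemma}\label{LemG}
Let $0<k,k'\le1$.
\begin{enumerate}
\item[(i)] $\Gamma(1+k)^{1/k}$ increases with $k$, and $t^{1/k}/2\le x_k(t)\le t^{1/k}$. For $t\le1$, $t/(1+k)\le G_k(t)\le t$.
\item[(ii)] $B_k$ is positive and increasing on $(0,1]$. For fixed $t\in(0,1]$, $k\log B_k(t)\to\log t$ as $k\to0$.
\item[(iii)] $|k-k'|/C\le2|G_k(1)-G_{k'}(1)|\le\|g_k-g_{k'}\|\le C|k-k'|$. As $k,k'\to0$, $\|g_k-g_{k'}\|=(2\kappa+o(1))|k-k'|$.
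\item[(iv)] If $\lambda\lambda'>0$, then $\|f_\theta-f_{\theta'}\|\le\|g_k-g_{k'}\|+C\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By convexity of $\log\Gamma$, $\Gamma(1+k)^{1/k}$ increases from $e^{-\gamma}>1/2$ to $1$. Integrating $1-t^{1/k}\le g_k(t)\le1$ completes (i).

Let $\psi_k$ be the digamma function at $1+k$, and put $x=x_k(t)$. Then $\partial_k\log g_k(t)=-x(\psi_k-\log x)/k$ and $dt=kx^{k-1}dx/\Gamma(1+k)$. Therefore
\begin{align}
-\partial_kg_k(t)\,dt&=(\psi_k-\log x)\,\frac{x^ke^{-x}}{\Gamma(1+k)}\,dx,\label{d1}\\
(\partial_k\log g_k(t))^2g_k(t)\,dt&=\frac1k(\psi_k-\log x)^2\,\frac{x^{1+k}e^{-x}}{\Gamma(1+k)}\,dx.\label{d2}
\end{align}
For $t\le1$ we have $\log x\le k^{-1}\log\Gamma(1+k)<\psi_k$, so (\ref{d1}) is positive. For fixed $t<1$ and $k\to0$, integration gives $B_k(t)\sim x^{1+k}|\log x|$. By dominated convergence, $B_k(1)$ and $\|\partial_kg_k\|$ are continuous in $k$, and as $k\to0$
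\[
B_k(1)\to\int_0^{e^{-\gamma}}(-\gamma-\log x)e^{-x}dx=\kappa,\qquad \|\partial_kg_k\|\to2\kappa .
\]
Here we used $\int_0^\infty(\gamma+\log x)e^{-x}dx=0$ and an integration by parts. This proves (ii). Integrating $B_k(1)$ and $\|\partial_kg_k\|$ in $k$ proves (iii).

For (iv), the density $\varphi(v)=e^vg_k(e^v)$ of $\log T$ satisfies $|\varphi'|\le\varphi\,(1+x/k)$ with $x=x_k(e^v)$. It suffices to bound $\int(1+|v|)\varphi\,(1+x/k)\,dv$ uniformly in $k$, since this bounds the $L_1$ norms of the location and scale derivatives. The part without $x/k$ is bounded because $\varphi(v)\le e^v$ for $v\le0$ and $\varphi(v)\le\exp(v-e^v/2)$ for $v\ge0$. The other part equals $1+E|k\log X-\log\Gamma(1+k)|$ with $X\sim$ Gamma$(1+k)$, which is also bounded.
\end{proof}

Let $d_H(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. The next lemma gives the least favorable pairs.

\begin{lemma}\label{LemPair}
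Let $0<\alpha<1$ and $0<k'<k\le1$. Let $\theta,\theta'$ have positive shapes and coordinates $(0,1,k)$, $(0,1,k')$. Let $D$ be the distribution of
\[
c=\log\max\{G_k^{-1}(U),G_{k'}^{-1}(U)\}.
\]
Then $(\theta,D)$ and $(\theta',D)$ belong to $\cC(U)$. With $C$ depending only on $\alpha$, $P=P_{\theta,D}$ and $P'=P_{\theta',D}$ satisfy
\[
\|P-P'\|\le C(k-k')M\Big(\frac{1-\alpha}k\Big),\qquad
d_H(P,P')^2\le C\frac{(k-k')^2}kM\Big(\frac{2-2\alpha}k\Big).
\]
\end{lemma}

\begin{proof}
Both follow-ups are at least $U$, which gives the first assertion. Fix $c$, and put $t=e^c$ and $Z=\min(t,1)$. For $j\in[k',k]$, the observation on the scale of $T$ has density $g_j$ on $(0,t]$ and an atom of mass $1-G_j(t)$. Put $x=x_j(t)$, so that $\min(x,1)\le Z^{1/k}$. By (\ref{d1}), the derivative of this distribution with respect to $j$ has $L_1$ norm at most
\[
2\int_0^t|\partial_jg_j|\le C\min(x,1)^{1-\alpha}\le CZ^{(1-\alpha)/k}.
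\]
Its Fisher information is
\[
I_j=\int_0^t(\partial_j\log g_j)^2g_j+\frac{B_j(t)^2}{1-G_j(t)},
\]
without the last term if $t=\infty$. By (\ref{d2}), the integral is at most $Cj^{-1}\min(x,1)^{2-2\alpha}$. If $x\le1$, the last term has the same bound, since $|B_j(t)|\le Cx^{1-\alpha}$ and $1-G_j(t)\ge j\int_1^\infty v^{-1}e^{-v}dv$. If $x>1$, we use $B_j(t)=\int_t^\infty\partial_jg_j$, the Cauchy--Schwarz inequality and (\ref{d2}) to bound it by $C/j$. Thus, for fixed $c$, the Hellinger distance is at most
\[
\frac12\int_{k'}^kI_j^{1/2}dj\le C(k-k')k^{-1/2}Z^{(1-\alpha)/k}.
\]
One of $G_k(t)$, $G_{k'}(t)$ equals $U$, so Lemma \ref{LemG}(i) gives $Z\le(1+k)U$ and $Z^{1/k}\le eU^{1/k}$. We conclude by averaging over $c$, since the $L_1$ distance and $d_H^2$ are jointly convex.
\end{proof}

\begin{lemma}\label{LemInv}
Fix $0<q<1$.
\begin{enumerate}
\item[(a)] For every $L$ there is $C$ such that $\|f_\theta-f_{\theta'}\|\le Cd_q(\theta,\theta')$ whenever $\min(\lambda,\lambda')\le L$.
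\item[(b)] For every $t\in(0,q)$ and $k_1\in(0,1]$ there are positive $L$, $d_0$, $C$ with the following property. If $\lambda'>L$ and $d_q(\theta,\theta')\le d_0$, then $\lambda>0$, $\max(k,k')\le k_1$ and
\[
\eta+|G_k(t)-G_{k'}(t)|\le Cd_q(\theta,\theta').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} Suppose that $\lambda\lambda'>0$. A point $y$ that corresponds to $T=t$ in (\ref{coord}) under $\theta'$ corresponds under $\theta$ to
\begin{equation}\label{tau}
\tau(t)=\exp\{\mathrm{sign}(\lambda)(a'-a)/s\}\,t^{s'/s}.
\end{equation}
Fix $0<t_1<t_2<t_3\le1$. Put $E_i=|G_k(t_i)-G_{k'}(t_i)|$ and $E=\max_i|G_k(\tau(t_i))-G_{k'}(t_i)|$. We claim that, if $k$, $k'$ and $\eta$ are small enough,
\begin{equation}\label{three}
\eta+E_3\le CE.
\end{equation}
The function $\log\tau(t)$ is affine in $\log t$, and $g_k\ge1/e$ on $(0,1]$. Hence
\[
\eta\le C\max_{i=1,2}|\tau(t_i)-t_i|\le C(E+E_1+E_2).
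\]
Since $g_k\le1$, we also have $E_3\le E+C\eta$. By Lemma \ref{LemG}(ii), $E_1\le E_2\le o(1)E_3$ as $k,k'\to0$. These inequalities give (\ref{three}).

\emph{Step 2.} Consider any sequence of pairs with $d_q(\theta,\theta')\to0$. An increasing affine change of $y$ leaves the quantities in the lemma unchanged. So we may assume that the $q/3$- and $2q/3$-quantiles of $F_\theta$ are $0$ and $1$. Pass to a subsequence along which $\lambda$ and $\lambda'$ converge in $[-\infty,\infty]$. We use the coordinates $(\mu,\sigma,\lambda)$ at a finite limit and $(a,s,k)$ at an infinite one.

The standardized quantiles are continuous in the shape, so the coordinates of $\theta$ converge, with a positive limiting scale. Since $d_q\to0$, the two quantiles of $F_{\theta'}$ tend to $0$ and $1$, and the coordinates of $\theta'$ converge too. The two limit distributions agree below their $q$-quantile.

On its support, each limiting log density is of one of three types. It is a nonconstant affine function ($\lambda=\pm\infty$), a quadratic ($\lambda=0$), or an affine function minus an exponential. Its restriction to an interval determines the type and the parameters; in the affine case, the slope determines the side and the total mass determines the endpoint. Hence $\theta$ and $\theta'$ have the same limit.

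\emph{Step 3.} If (b) fails, there is a sequence of pairs violating it with $L,C\to\infty$ and $d_0\to0$. By Step 2, along a subsequence $\lambda>0$ and $k,k',\eta\to0$. Take $t_3=t$ in Step 1. At the three points both cdfs are eventually below $q$, so $E\le d_q$, and (\ref{three}) gives a contradiction.

If (a) fails, there is a sequence with $d_q/\|f_\theta-f_{\theta'}\|\to0$. By Step 2, we may assume that $\theta$ and $\theta'$ have a common limit with shape in $[-\infty,L]$. If this shape is $-\infty$, take $1-q<t_1<t_2<t_3=1$. Both cdfs tend to $1-t_i<q$ at the corresponding points, so again $E\le d_q$. Then (\ref{three}) and Lemma \ref{LemG}(iii)--(iv) give $\|f_\theta-f_{\theta'}\|\le Cd_q$, a contradiction.

Finally, suppose that the limiting shape is finite. We have $w=u^2\int_0^1(1-v)e^{\lambda uv}dv$, $|\partial_\lambda w|\le|u|w$ and $\partial_uw=\lambda w+u$. Also $w\ge|u|/C-C$, locally uniformly in $\lambda$. By dominated convergence, $\theta\mapsto f_\theta$ is continuously differentiable in $L_1$. It follows that $d_q/|\theta'-\theta|\to0$. Any limit point $\xi$ of $(\theta'-\theta)/|\theta'-\theta|$ then satisfies $\xi^\top\nabla_\theta F_\theta(y)=0$ at the limiting parameter, for all $y$ below the $q$-quantile. Differentiating in $y$ shows that the three scores are linearly dependent on a half line. But modulo constants they span $\{u,e^{\lambda u},ue^{\lambda u}\}$ if $\lambda\neq0$, and $\{u,u^2,u^3\}$ if $\lambda=0$. This is a contradiction.
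\end{proof}

Put $Y(y)=S_{\theta_0}(y)P(c\ge y)$ and $\omega(m)=\eps/m+(nm)^{-1/2}$.

\begin{lemma}\label{LemNA}
Assume A1.
\begin{enumerate}
\item[(i)] If $Y(y)>0$, then $P(Y_n(y)<Y(y)/4)\le8/(nY(y))$.
\item[(ii)] Let $m,v\in(0,1]$. Outside an event of probability at most $C\omega(m)^2/v^2$,
\[
|\hat F(y)-F_{\theta_0}(y)|\le2v\,S_{\theta_0}(y)\Big(\frac m{Y_n(y)}\Big)^{1/4}\quad\text{for all $y$ with }Y_n(y)\ge m.
\]
\item[(iii)] If $(\theta_0,D)\in\cC_p$ and $q<p$, then $P(d_q(\theta_0,\tilde\theta)>z\nu)\le C/z^2$ for $z\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar Y=EY_n=(1-\eps)Y+\eps Y_H$, where $Y_H(y)=H(y^*\ge y)$. Then $\bar Y\ge Y/2$, and (i) follows from Chebyshev's inequality.

Let $\Lambda=-\log S_{\theta_0}$. For (ii) we first show that
\begin{equation}\label{NA}
P\big(|\hat\Lambda(y)-\Lambda(y)|>v\text{ for some $y$ with }Y_n(y)\ge m\big)\le C\omega(m)^2/v^2 .
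\end{equation}
We may assume that $\omega(m)\le v/16$. Let $y_0=\max\{y:Y(y)\ge m/4\}$. An observation exceeds $y_0$ with probability at most $m/4+\eps\le m/2$. By Chebyshev's inequality, $Y_n(y)<m$ for all $y>y_0$, except with probability $2/(nm)$. It remains to treat $y\le y_0$.

The subdistribution of the uncensored observations is $d\bar N=(1-\eps)Y\,d\Lambda+\eps\,dN_H$, where $N_H(y)=H(y^*\le y,\delta=1)$. Put $d\bar\Lambda=d\bar N/\bar Y$. Then
\[
\bar\Lambda(y)-\Lambda(y)=\eps\int_{(-\infty,y]}\frac{dN_H}{\bar Y}-\eps\int_{-\infty}^y\frac{Y_H\,d\Lambda}{\bar Y}.
\]
We have $\int_{-\infty}^yd\Lambda/Y\le P(c\ge y)^{-1}\int_{-\infty}^ydF_{\theta_0}/S_{\theta_0}^2\le1/Y(y)$. So both terms lie in $[0,2\eps/Y(y)]$, and $|\bar\Lambda-\Lambda|\le8\eps/m\le v/2$ on $(-\infty,y_0]$.

For any i.i.d.\ pairs $(y_i^*,\delta_i)$, the process counting the uncensored observations has compensator $\int nY_n\,d\bar\Lambda$ (Fleming and Harrington, 1991, Chapters 1--2). Hence $\hat\Lambda-\int I(Y_n>0)\,d\bar\Lambda$ is a martingale, whose second moment at $y_0$ is at most
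\[
\int_{(-\infty,y_0]}E\,\frac{I(Y_n>0)}{nY_n}\,d\bar\Lambda\le\frac2n\int_{(-\infty,y_0]}\frac{d\bar N}{\bar Y^2}\le\frac4{n\bar Y(y_0)}\le\frac{32}{nm}.
\]
The first inequality uses $E(nY_n+1)^{-1}\le1/(n\bar Y)$. The second holds because $\bar Y(y_1^*)$ is stochastically at least as large as a uniform variable. Doob's inequality now gives (\ref{NA}).

Apply (\ref{NA}) to the pairs $(2^im,\,2^{-(i+1)/4}v)$, for $i\ge0$ with $2^im\le1$. Since $\omega(2^im)\le2^{-i/2}\omega(m)$, the probabilities sum to at most $C\omega(m)^2/v^2$. Outside these events, $|\hat\Lambda-\Lambda|\le v(m/Y_n)^{1/4}$ wherever $Y_n\ge m$. This gives (ii), because $|e^x-1|\le2|x|$ for $|x|\le1$.

For (iii) we may assume that $z\ge2$ and $z\nu\le1$. Let $y_q$ be the $q$-quantile of $F_{\theta_0}$. From $p\le q+(1-q)P(c\ge y_q)$ we get $Y(y_q)\ge p-q$. By monotonicity of $\hat F$ and the definition of $\tilde\theta$,
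\[
d_q(\theta_0,\tilde\theta)\le2\sup_{y\le y_q}|\hat F(y)-F_{\theta_0}(y)|+1/n .
\]
Now use (i) at $y_q$, and (ii) with $m=(p-q)/4$ and $v=z\nu/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThRate}]
\emph{Lower bound.} For the pair of Lemma \ref{LemPair}, and any class $\cC$ containing it,
\begin{equation}\label{two}
R(\cC)\ge\tfrac12\|g_k-g_{k'}\|\times\begin{cases}1&\text{if }\|P-P'\|\le2\eps,\\ 1-\sqrt n\,d_H(P,P')&\text{always.}\end{cases}
\end{equation}
In the first case the probability measure $\max(P,P')/(1+\|P-P'\|/2)$ dominates both $(1-\eps)P$ and $(1-\eps)P'$. It therefore lies in both contamination neighborhoods, and the triangle inequality applies. The second case is Le Cam's bound for uncontaminated samples, since $\|P^n-P'^n\|/2\le\sqrt n\,d_H(P,P')$.

Fix $r\ge1$. Take $\alpha=1/2$, $k=1/(2r)$ and $k'=k-\Delta$, where $\Delta$ is the minimum in (\ref{rho}) divided by a large absolute constant. Lemma \ref{LemPair} gives $\|P-P'\|\le C\Delta M(r)$ and $d_H^2\le C\Delta^2rM(r)$. According to which term of the sum in (\ref{rho}) is larger, either $\|P-P'\|\le2\eps$ or $\sqrt n\,d_H\le1/2$. By (\ref{two}) and Lemma \ref{LemG}(iii), $R(\cC(U))\ge\Delta/C$. Now take the supremum over $r$.

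\medskip
\emph{Upper bound.} Let $z\ge1$ and $\Delta=Kz\rho$, where $K=K(p)$ is large. The constants $C$ below do not depend on $K$. We show that
\begin{equation}\label{goal}
P(\TVD(\hat\theta)>C\Delta)\le C/z^2,
\end{equation}
which gives the result on integrating in $z$. We may assume that $\Delta\le1/8$. Taking $r=1$ in (\ref{rho}) then gives $\nu\le\rho$.

By Lemma \ref{LemNA}(iii), we may work on the event $d_q(\theta_0,\tilde\theta)\le z\nu$, where $z\nu\le\Delta/K\le d_0$. If $\tilde\lambda\le L$, Lemma \ref{LemInv}(a) gives $\TVD(\hat\theta)\le C\Delta$. Otherwise Lemma \ref{LemInv}(b) gives
\begin{equation}\label{eta}
\lambda_0>0,\qquad k_0\le1/4,\qquad \eta=\eta(\theta_0,\tilde\theta)\le Cz\nu\le C\Delta/K .
\end{equation}
By Lemma \ref{LemG}(iii)--(iv), it remains to bound $|\hat k-k_0|$. With $\tau$ as in (\ref{tau}) for the pair $(\theta_0,\tilde\theta)$, we have $F_{\theta_0}(y(t))=G_{k_0}(\tau(t))$.

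Fix a dyadic $h$ with $\max(\Delta,k_0/2)\le h\le1/4$, and put
\[
r=24/h,\qquad m=e^{-36}hM(r)/8,\qquad \Delta_h=\max(\Delta,h/2-k_0)\le h .
\]
For $K>24$ we have $1/r>\rho$. Hence the second entry of the minimum in (\ref{rho}) is at most $\rho$, and
\begin{equation}\label{hom}
h\,\omega(m)\le C\rho .
\end{equation}

\emph{Step 1: the position of $J_h$.} Let $u_*$ maximize $u^{r/2}P(U\ge u)$. Since $M(r)=\int_0^1ru^{r-1}P(U\ge u)\,du$, the maximum is at least $M(r)/2$. By Jensen's inequality $M(r)\ge p^r$, so $u_*\ge p^2/2$. Let $y_*=a_0+s_0\log(e^{-2h}u_*)$. Since $G_{k_0}(t)\le t$,
\[
Y(y_*)\ge(1-e^{-2h})P(U\ge u_*)\ge hP(U\ge u_*)\ge m .
\]
By Lemma \ref{LemNA}(i), $Y_n(y_*)\ge hP(U\ge u_*)/4$ except with probability $8\omega(m)^2\le C\rho^2/\Delta_h^2$. By (\ref{eta}), for large $K$ we have $y_*=y(t_*)$ with $e^{-3h}u_*\le t_*\le e^{-h}$. Write $t=t_h$. Comparing $t$ with $t_*$ gives
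\begin{equation}\label{pos}
t^{12/h}\,Y_n(y(t))\ge m .
\end{equation}
In particular $t^{12/h}\ge m$, and $t\ge m^{h/12}\ge1/C$.

Now consider any $k\in(h/2,h]$ with $|k-k_0|\ge\Delta$. Put $k_-=\min(k,k_0)$ and $k_+=\max(k,k_0)$. Then $k_+-k_-\ge\Delta_h$ and $h/2<k_+\le2h$.

\emph{Step 2: the difference between the two shapes.} For $u\in J_h$, Lemma \ref{LemG}(i) gives
\[
\frac{x_{k_-}(u)}{x_{k_+}(u)}\le u^{1/k_--1/k_+}\le\exp\Big(-\frac{k_+-k_-}{4h}\Big),\qquad \frac{t^{1/k_+}}{2e^2}\le x_{k_+}(u)\le1 .
\]
Hence $g_{k_-}(u)-g_{k_+}(u)\ge t^{1/k_+}\Delta_h/(Ch)$. The length of $J_h$ is at least $h/C$, so
\begin{equation}\label{signal}
G_{k_-}(J_h)-G_{k_+}(J_h)\ge C^{-1}\Delta_h\,t^{1/k_+}.
\end{equation}

\emph{Step 3: the error in location and scale.} On the closure of $J_h$ we have $|\tau(u)-u|+|\tau'(u)-1|\le C\eta$. Write $G_{k_0}(u)=u-V(u)$, where $0\le V'(u)\le\min(1,u^{1/k_0})\le u^{1/k_+}$ for all $u>0$. Treating the two terms separately and using $\eta\le h$, we get
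\[
|F_{\theta_0}(y(J_h))-G_{k_0}(J_h)|\le C\eta h+C\eta(t+C\eta)^{1/k_+}\le C\eta\,(h+t^{1/k_+}).
\]
Since $\nu\le\omega(m)m^{1/2}$, (\ref{eta})--(\ref{pos}) give $\eta h\le Cz\rho\,t^{6/h}\le Cz\rho\,t^{1/k_+}$. Thus
\begin{equation}\label{nuis}
|F_{\theta_0}(y(J_h))-G_{k_0}(J_h)|\le(C/K)\,\Delta_h\,t^{1/k_+}.
\end{equation}

\emph{Step 4: the error in $\hat F$.} Apply Lemma \ref{LemNA}(ii) with $v=\Delta_h/(Kh)$. By (\ref{hom}), the exceptional event has probability at most $CK^2\rho^2/\Delta_h^2$. At either endpoint $u$ of $J_h$, (\ref{pos}) gives $(m/Y_n(y(u)))^{1/4}\le t^{3/h}$. By Lemma \ref{LemG}(i),
\[
S_{\theta_0}(y(u))\le1-u+k_0+C\eta\le\log(1/t)+Ch\le Ch\,t^{-1/h}.
\]
Therefore
\begin{equation}\label{noise}
|\hat F(y(J_h))-F_{\theta_0}(y(J_h))|\le Cvh\,t^{2/h}\le(C/K)\,\Delta_h\,t^{1/k_+}.
\end{equation}

\emph{Step 5: conclusion.} For large $K$, (\ref{signal})--(\ref{noise}) show that every such $k$ is accepted if $k<k_0$ and is not accepted if $k>k_0$. The exceptional events depend on $h$ but not on $k$. At most four of the values of $h$ under consideration satisfy $h\le4k_0$, and for the others $\Delta_h\ge h/4$. The total probability of these events is therefore at most
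\[
CK^2\rho^2\sum_h\Delta_h^{-2}\le CK^2\rho^2/\Delta^2=C/z^2 .
\]
Outside them, no $k\ge k_0+\Delta$ is accepted. Since $1/n\le\Delta$, this gives $\hat k\le k_0+\Delta$. If $k_0\ge2\Delta$, then $k_0-\Delta\ge\max(\Delta,k_0/2)$, so $k_0-\Delta$ is accepted. In all cases $|\hat k-k_0|\le2\Delta$, which proves (\ref{goal}).
\end{proof}

\subsection{The exact constant}
\label{AppConst}

\begin{theorem}\label{ThConst}
Assume A1, fix $0<p<1$, and let $n\to\infty$ and $\eps=\eps_n\to0$. Let $\ell$ and $\kappa$ be given by (\ref{ell}).
\begin{enumerate}
\item[(i)] $R(\cC_p)/\ell\to\kappa$. The same holds if $\cC_p$ is restricted to nonrandom censoring times.
\item[(ii)] For every $0<\alpha<1/2$ and every $\theta^e$, the estimator of Section \ref{SecEff} satisfies
\[
\limsup\ \ell^{-1}\sup_{\cC_p,\,H}\MTVD(\theta^\ddagger)\le(1+6\alpha)\kappa .
\]
\item[(iii)] Suppose that the sample comes from a fixed $P_{\theta_0,D}$ with $(\theta_0,D)\in\cC_p$, and that $n^{1/2}(\theta^e-\theta_0)=O_P(1)$. Then $P(\theta^\ddagger=\theta^e)\to1$.
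\end{enumerate}
\end{theorem}

\begin{proof}
Note that $p^{1/\ell}=\nu$. Apply Lemma \ref{LemPair} with $U=p$, $k=(1-2\alpha)\ell$ and $k'=\alpha k$. The censoring time is nonrandom, and both $\|P-P'\|$ and $d_H(P,P')$ are at most $C\nu^{(1-\alpha)/(1-2\alpha)}=o(\nu)$. If $\eps\ge n^{-1/2}$, the first case of (\ref{two}) eventually applies. Otherwise $\sqrt n\,d_H=o(1)$. By Lemma \ref{LemG}(iii),
\[
R(\cC_p)\ge(\kappa+o(1))(1-\alpha)(1-2\alpha)\ell .
\]
Since $\alpha$ is arbitrary, (i) will follow from (ii).

The TVDs of $\theta^\ddagger$ and $\theta^\dagger$ differ by at most $n^{-1/4}=o(\ell)$, so it suffices to prove (ii) for $\theta^\dagger$. Choose $t\in(p^{1+\alpha},q)$. By Lemma \ref{LemG}(ii), there is $k_1$ such that $B_k(t)\ge p^{(1+\alpha)/k}$ for $k\le k_1$. Take $L$ from Lemma \ref{LemInv}(b) for these $t$ and $k_1$. By Lemma \ref{LemNA}(iii), $d_q(\theta_0,\tilde\theta)\le\nu\log(1/\nu)$ except with probability $O(\ell^2)$. We work on this event. All remainders below are uniform in $\theta_0$, $D$ and $H$.

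If $\tilde\lambda\le L$, then for small $\ell$ we have $\theta^\dagger=\tilde\theta$, and $\TVD(\theta^\dagger)=o(\ell)$ by Lemma \ref{LemInv}(a). Suppose that $\tilde\lambda>L$, and put $k_*=(1+2\alpha)\ell$. For $k_*\le k\le k_1$ we have $B_k(t)\ge\nu^{(1+\alpha)/(1+2\alpha)}$. Since $B_k(t)>0$ also for $k<k_*$, Lemma \ref{LemInv}(b) gives $\eta=o(\ell)$ and
\[
|\max(\tilde k,k_*)-\max(k_0,k_*)|\le C\nu^{\alpha/(1+2\alpha)}\log(1/\nu)=o(\ell).
\]
If $\tilde k>(1+3\alpha)\ell$, it follows that $|\tilde k-k_0|=o(\ell)$, and so $\TVD(\theta^\dagger)=o(\ell)$. Otherwise $0<k_0\le(1+3\alpha+o(1))\ell$, and Lemma \ref{LemG}(iii)--(iv) gives
\[
\TVD(\theta^\dagger)\le(2\kappa+o(1))|k_0-\ell/2|+o(\ell)\le(1+6\alpha+o(1))\kappa\ell .
\]
This proves (ii).

For (iii), Lemma \ref{LemNA}(iii) without contamination gives $d_q(\theta_0,\tilde\theta)=O_P(n^{-1/2})$. By Lemma \ref{LemInv}(a), $\TVD(\tilde\theta)=O_P(n^{-1/2})$, and by Step 2 of its proof, $\tilde\lambda\to\lambda_0$ in probability. Since $\ell\to0$, $P(\theta^\dagger=\tilde\theta)\to1$. As $\theta\mapsto f_\theta$ is differentiable in $L_1$, we obtain $\|f_{\theta^e}-f_{\theta^\dagger}\|=O_P(n^{-1/2})$, and (iii) follows.
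\end{proof}

\subsection{The breakdown bound}
\label{AppBP}
Write $P_{\theta,c}$ when the censoring time is the constant $c$. A shape functional $\hat\lambda$ is \emph{Fisher consistent} if $\hat\lambda(P_{\theta,c})=\lambda$ for all $\theta$. Its \emph{breakdown point} at $P$ is the infimum of the $\eps$ for which $\sup_H|\hat\lambda((1-\eps)P+\eps H)|=\infty$.

\begin{theorem}\label{ThBP}
Let $\lambda_0\ge1$, $F_{\theta_0}(c)=p\in(0,1)$ and $d=G_{k_0}^{-1}(p)-p$. If $d/(1+d)<\eps<1$, then for every sufficiently large $\lambda'$ there are a parameter $\theta'$ with shape $\lambda'$ and a distribution $H$ such that
\[
(1-\eps)P_{\theta_0,c}+\eps H=P_{\theta',c}.
\]
Hence every Fisher consistent shape functional has breakdown point at most $d/(1+d)$ at $P_{\theta_0,c}$. For fixed $p$, $d\sim e^{-\gamma}p^{1+\lambda_0^2}/\lambda_0^2$ as $\lambda_0\to\infty$.
\end{theorem}

\begin{proof}
We may take $(a_0,s_0)=(0,1)$. On the scale of $T$, censoring occurs at $t=p+d$. Since $(1-\eps)(1+d)<1$, there is $A>1-\eps$ such that $1-At>(1-\eps)(1-p)$. In particular, $At<1$.

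Let $\theta'$ have positive shape and coordinates $(-\log A,1,k')$. Its density on this scale is $Ag_{k'}(Au)$, which tends to $A$ uniformly on $(0,t]$ as $k'\to0$. For small $k'$ it is therefore at least $1-\eps\ge(1-\eps)g_{k_0}(u)$ on $(0,t]$. Its censored mass is at least $1-At>(1-\eps)(1-p)$. Thus $P_{\theta',c}-(1-\eps)P_{\theta_0,c}$ is a nonnegative measure of mass $\eps$, which we take as $\eps H$.

As $k_0\to0$ we have $t\to p<1$, and so
\[
d=\int_0^t(1-g_{k_0}(u))\,du\sim e^{-\gamma}k_0\,t^{1+1/k_0}.
\]
In particular $d/k_0\to0$. Hence $(t/p)^{1+1/k_0}\to1$, and the last assertion follows.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep0pt}
\item Agostinelli, C., Locatelli, I., Marazzi, A. and Yohai, V.J. (2015). Robust estimators of accelerated failure time regression with generalized log-gamma errors. arXiv:1512.01473.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.
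\item Crooks, G.E. (2010). The Amoroso distribution. arXiv:1005.3274.
\item Del\'eamont, P.-Y. and Ronchetti, E. (2022). Robust inference with censored survival data. \emph{Scand. J. Statist.} 49, 1496--1533.
\item Donoho, D.L. and Liu, R.C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16, 552--586.
\item Fleming, T.R. and Harrington, D.P. (1991). \emph{Counting Processes and Survival Analysis}. Wiley, New York.
\item Hamura, Y., Onizuka, T., Hashimoto, S. and Sugasawa, S. (2025). Robust Bayesian inference for censored survival models. arXiv:2504.11147.
\item He, X. and Simpson, D.G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Ann. Statist.} 21, 314--337.
\item Huber, P.J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\item Koziol, J.A. and Green, S.B. (1976). A Cram\'er--von Mises statistic for randomly censored data. \emph{Biometrika} 63, 465--474.
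\item Lawless, J.F. (1980). Inference in the generalized gamma and log gamma distributions. \emph{Technometrics} 22, 409--419.
\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.
\item Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\item Prentice, R.L. (1974). A log gamma model and its maximum likelihood estimation. \emph{Biometrika} 61, 539--544.
\item Rubio, F.J., Espindola, J.A. and Montoya, J.A. (2023). On near-redundancy and identifiability of parametric hazard regression models under censoring. \emph{Biometrical J.}; arXiv:2305.05641.
\item Yang, S. (1991). Minimum Hellinger distance estimation of parameter in the random censorship model. \emph{Ann. Statist.} 19, 579--602.
\end{list}

\end{document}
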